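# Sharp logarithmic error bounds for primal-dual methods with operator learning for control constrained optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the primal-dual method of Song, Yuan and Yue, in which the state and adjoint equations of a box-constrained optimal control problem are replaced by learned surrogates. We determine the worst-case control error when the surrogate errors are Lipschitz and have root mean square at most $\delta$ under the training law. Put $L=\log(1/\delta)$. Along a family of targets whose active set moves nondegenerately, the error can be of order $L^{-3/2}$ for every Gaussian training law, and of order $L^{-2}$ for every log-concave one. For small Lipschitz constants and admissible step sizes, suitable laws attain both orders. Under the same conditions, the law used by those authors gives exactly $L^{-3/4}$ on a source-free version of their elliptic example. We then consider arbitrary algorithms that see an unknown operator, smoothing of order two, only through at most $1/\delta$ surrogate evaluations. For the same one-dimensional law and targets in the unit ball of $L^2$, the optimal error has order $L^{-10/9}$ for deterministic algorithms and $\delta^{4/9}$ for randomized ones. The primal-dual method attains both once its forward passes are modified.

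## 1. Introduction

Optimal control problems with partial differential equation (PDE) constraints often have to be solved for many targets. It is then attractive to learn the solution operators of the state and adjoint equations once and reuse them. However, a learned operator is fitted on random inputs, whereas an optimization method evaluates it near the optimal control. We determine what this mismatch can cost for the problem

$$
\min_{u\in U_{ad}}\ \frac12\|Su-y_d\|^2+\frac\alpha2\|u\|^2,\qquad U_{ad}=\{u\in U: a\le u\le b\ \text{a.e.}\}. \tag{1.1}
$$

Here $U=L^2(\mathcal O)$ for a bounded open set $\mathcal O$ in space or space-time, $Y$ is a separable Hilbert space, and $S:U\to Y$ is a bounded linear solution operator. The constants satisfy $\alpha>0$ and $a<0<b$. If $P$ denotes the projection onto $U_{ad}$, the optimal control $u^*$ is characterized by $u^*=P(-S^*p^*/\alpha)$ and $p^*=Su^*-y_d$.

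### 1.1. State-of-the-art

Song, Yuan and Yue [17] accelerated the Chambolle–Pock method [7] for (1.1) by enlarging its step sizes and by using neural surrogates for $S$ and $S^*$. They left convergence and error estimates for the second technique open.

Lorenz and Schneppe [14] analyze this iteration when the adjoint is replaced by a nearby linear operator. For neural surrogates, optimization errors have been bounded in terms of state and derivative errors [16] and of PDE residuals [10, 15]. These bounds use information at the controls concerned, which a training loss does not directly supply.

Estimates for Lipschitz surrogates under a change of input law are given in [9, 13], and [9] optimizes the training law. The bound in [9] contains a Wasserstein distance that does not vanish with the training error. Extrapolation results for particular estimators of linear or very smooth operators can be found in [1, 8]. We are not aware of a sharp estimate of the control error in terms of the training error, or of a lower bound valid for a whole class of training laws.

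### 1.2. The primal-dual method with operator learning

Given surrogates $\mathcal N_s:U\to Y$ and $\mathcal N_a:Y\to U$, the method of [17] is

$$
u^{k+1}=P\Big(\frac{u^k-r\mathcal N_a(p^k)}{1+\alpha r}\Big),\qquad
p^{k+1}=\frac{p^k+s\big(\mathcal N_s(2u^{k+1}-u^k)-y_d\big)}{1+s}. \tag{1.2}
$$

For upper bounds we use the enlarged step sizes of [17], with the additional restriction $s<1$:

$$
r>0,\qquad 0<s<1,\qquad 3rs\|S\|^2<4+2\alpha r. \tag{1.3}
$$

For any step sizes and continuous surrogates, a limit of (1.2) solves

$$
\tilde u=P(-\mathcal N_a(\tilde p)/\alpha),\qquad \tilde p=\mathcal N_s(\tilde u)-y_d. \tag{1.4}
$$

Our lower bounds for (1.2) concern every solution of (1.4), so they also apply to any other solver for this system.

Let $\mu_s$ and $\mu_a$ be the laws of the training inputs, and put $E_s=\mathcal N_s-S$ and $E_a=\mathcal N_a-S^*$. We call the pair of surrogates **$(\delta,\ell)$-accurate** if $E_s$ and $E_a$ are $\ell$-Lipschitz and

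$$
\int\|E_s\|^2\,d\mu_s\le\delta^2,\qquad \int\|E_a\|^2\,d\mu_a\le\delta^2 .
$$

A common training law on $L^2((0,1)^d)$ is

$$
\mu_\beta=N\big(0,\;c_1(c_2I-\Delta)^{-\beta}\big),\qquad \beta>d/2,
$$

with the Dirichlet Laplacian and constants $c_1,c_2>0$. The choice in [17] has $d=1$ and $\beta=5/2$. Throughout, $L=\log(1/\delta)$.

### 1.3. Changing the training law

A natural way to improve (1.2) is to adapt the training law to the expected targets. We study one-parameter families of targets along which the active set moves nondegenerately, in the sense of condition (A) in Section 3. Under (1.3) and for small fixed $\ell$, the worst-case error has the following exact orders (Theorem 3.4).

| Training law | Control error |
|---|---|
| The law of [17], on its elliptic example without source term | $L^{-3/4}$ |
| The best Gaussian law | $L^{-3/2}$ |
| The best log-concave law | $L^{-2}$ |

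The last two rows hold for every $S$, and the law may depend on $\delta$ and on the family. In each row, one pair of surrogates produces the stated error for all parameters outside a set of arbitrarily small fixed measure. The control constraint causes this barrier: without it, Gaussian laws give $O(\delta^{2/3})$ on the corresponding family.

The proof shows that a Gaussian law can give probability $e^{-n}$ only to balls near an $n$-dimensional subspace, while a moving kink stays away from every such subspace. Slowly decaying Kolmogorov widths are a known obstacle to linear reduced models in optimal control [11]. Here they limit nonlinear surrogates through the training data.

We borrow the connection between small balls and approximation from [6, 12, 18]. The advantage of Laplace over Gaussian laws for functions with local singularities is known in Bayesian estimation [2].

### 1.4. Changing the algorithm

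One may instead use the surrogates differently. We consider all algorithms that know only that $S$ is smoothing of order two on $(0,1)^d$, $d\le3$, and that make at most $1/\delta$ forward passes. Targets range over the unit ball.

For any Gaussian law with covariance of norm at most one, every such deterministic algorithm has worst-case error at least of order $L^{-2/d}$. For $\mu_\beta$, the optimal orders are

$$
L^{-\frac{2\beta}{d(\beta+2)}}\quad\text{(deterministic)},\qquad\qquad \delta^{\frac{2}{\beta+2}}\quad\text{(randomized)};
$$

see Theorem 4.4. Both are attained by (1.2) with modified forward passes and no retraining. The randomized modification is a Gaussian version of the self-correction of linear maps due to Blum, Luby and Rubinfeld [3].

All lower bounds are worst-case statements about accurate surrogates. We do not claim that a particular training procedure produces the surrogates constructed below.

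### 1.5. Organization

Section 2 proves convergence of (1.2) and reduces its error to the surrogate errors at the solution. Section 3 establishes the table above. Section 4 treats arbitrary algorithms, and Section 5 concludes.

## 2. Convergence analysis of (1.2)

Positive constants $c,C$ may depend on the fixed data, including $\ell$ and the step sizes. They do not depend on $\delta$, on the surrogates, or on the integers $n,N,J$. In a statement about all laws of a class, they do not depend on the law. The threshold implicit in "small $\delta$" follows the same convention. We write $B(v,\varepsilon)$ for a closed ball and $\asymp$ for equality up to such constants.

### 2.1. Preliminary

If $E$ is $\ell$-Lipschitz and $\int\|E\|^2d\mu\le\delta^2$, averaging over a ball gives

$$
\|E(v)\|\le \ell\varepsilon+\delta\,\mu(B(v,\varepsilon))^{-1/2}. \tag{2.1}
$$

A law is *log-concave* if $\mu(tA+(1-t)A')\ge\mu(A)^t\mu(A')^{1-t}$ for compact sets $A,A'$ and $0<t<1$. By inner regularity, the inequality extends to closed balls. Gaussian laws and linear images of log-concave densities on $\mathbb R^N$ are log-concave [5]. This includes expansions with coefficients drawn uniformly from a box.

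Let $X$ have a Gaussian law $\mu$ with mean $\bar v$, covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and orthonormal eigenvectors $\phi_j$. Put $W_J=\operatorname{span}\{\bar v,\phi_1,\dots,\phi_{J-1}\}$. For a unit vector $w\perp W_J$, the variable $(X,w)$ is centered with variance at most $\lambda_J$.

For centered nondegenerate $\mu$, put $\|h\|_\mu^2=\sum_j(h,\phi_j)^2/\lambda_j$. If this is finite, the Cameron–Martin theorem [4] states that $X+h$ has density $\exp(\sum_j(h,\phi_j)(X,\phi_j)/\lambda_j-\|h\|_\mu^2/2)$ with respect to $\mu$. Symmetrization and the Cauchy–Schwarz inequality give, for symmetric $A$ and measurable $F\ge0$,

$$
\mu(A+h)\ge e^{-\|h\|_\mu^2/2}\mu(A),\qquad
\mathbb E F(X+h)\le e^{\|h\|_\mu^2/2}\big(\mathbb EF(X)^2\big)^{1/2}. \tag{2.2}
$$

**Lemma 2.1.** *Let $\mu$ be Gaussian and $n\ge1$ an integer.*

*(a) If $\lambda_n>0$, then $\mu(B(v,\varepsilon))\le\big(e\varepsilon^2/(n\lambda_n)\big)^{n/2}$ for every $v$.*

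*(b) If $\mu(B(v,\varepsilon))\ge e^{-n}$, then $\operatorname{dist}(v,W_J)\le\varepsilon+\sqrt{2n\lambda_J}$ for every $J$, and $\operatorname{dist}(v,W_n)\le8\varepsilon$.*

*(c) If $\mu$ is centered and nondegenerate, with $\lambda_j\asymp j^{-2\nu}$ and $\nu>1/2$, then $\mu(B(h,Cn^{1/2-\nu}))\ge e^{-Cn}$ whenever $\|h\|_\mu^2\le n$. Here $C$ depends on $\mu$.*

*Proof.* (a) The first $n$ coordinates of $X$ have density at most $(2\pi\lambda_n)^{-n/2}$. A ball of radius $\varepsilon$ in $\mathbb R^n$ has volume at most $(2\pi e\varepsilon^2/n)^{n/2}$.

(b) We may assume $\operatorname{dist}(v,W_J)>\varepsilon$. Let $w$ be the normalized component of $v$ orthogonal to $W_J$. On the ball, $(X,w)\ge\operatorname{dist}(v,W_J)-\varepsilon$, so the Gaussian tail bound gives the first claim. By (a), $n\lambda_n\le e^3\varepsilon^2$. The second claim follows since $1+\sqrt{2e^3}<8$.

(c) The event that $|(X,\phi_j)|\le\sqrt{\lambda_n}$ for all $j\le n$ has probability at least $\prod_{j\le n}c(j/n)^\nu\ge e^{-Cn}$. Independently, $\sum_{j>n}(X,\phi_j)^2\le2\sum_{j>n}\lambda_j$ with probability at least $1/2$. On both events, $\|X\|\le Cn^{1/2-\nu}$. Now apply (2.2). ∎

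### 2.2. Convergence

For $x=(u,p)$ and $\xi=(\xi_a,\xi_s)$ in $U\times Y$, let $\Phi(x;\xi)=(u^+,p^+)$ be one step of (1.2) in which the two forward passes return $S^*p+\xi_a$ and $S(2u^+-u)+\xi_s$. The solution $x^*=(u^*,p^*)$ satisfies $\Phi(x^*;0)=x^*$.

**Lemma 2.2.** *Under (1.3), there are an equivalent norm $|\cdot|$ on $U\times Y$ and $\rho<1$ such that*

$$
|\Phi(x;\xi)-\Phi(x';\xi')|\le\rho|x-x'|+C\|\xi-\xi'\|. \tag{2.3}
$$

*All constants depend on $S$ only through an upper bound for $\|S\|$ that satisfies (1.3).*

*Proof.* Since $P$ is nonexpansive, $\Phi(x;\cdot)$ is Lipschitz. It therefore suffices to treat $\xi=\xi'$. Let $u,p,u^+,p^+$ now denote differences between the two steps, and put

$$
K=\sqrt{rs}\,S,\qquad w=\sqrt{r/s}\,p-Ku,\qquad R=|I-K^*K|,
$$

where $R$ is the operator absolute value. The dual update becomes

$$
(1+s)w^+=w+(1-s)Ku^+. \tag{2.4}
$$

Since $u-rS^*p=(I-K^*K)u-K^*w$, firm nonexpansiveness of $P$ gives

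$$
2(1+\alpha r)\|u^+\|^2+2(w,Ku^+)\le2((I-K^*K)u,u^+)\le(Ru,u)+(Ru^+,u^+).
$$

We square (2.4) to eliminate $(w,Ku^+)$ and obtain

$$
(Gu^+,u^+)+\frac{(1+s)^2}{1-s}\|w^+\|^2\le(Ru,u)+\frac1{1-s}\|w\|^2,
$$

where $G=2(1+\alpha r)I-(1-s)K^*K-R$.

We have $G-R=f(K^*K)$, with $f(t)=2\alpha r+(1+s)t$ for $t\le1$ and $f(t)=4+2\alpha r-(3-s)t$ for $t\ge1$. By (1.3), $G-R\ge c_0I$ for some $c_0>0$. Also $G\le2(1+\alpha r)I$. The claim follows with

$$
|x|^2=(Gu,u)+\frac{(1+s)^2}{1-s}\|w\|^2,\qquad
\rho^2=\max\Big\{1-\frac{c_0}{2+2\alpha r},\ \frac1{(1+s)^2}\Big\}.\qquad∎
$$

**Theorem 2.3.** *Under (1.3), there is $\ell_0\in(0,1]$ with the following property. If $E_s$ and $E_a$ are $\ell_0$-Lipschitz, then (1.2) converges linearly from every initial point to the unique solution of (1.4), and*

$$
\|\tilde u-u^*\|\le C\big(\|E_s(u^*)\|+\|E_a(p^*)\|\big). \tag{2.5}
$$

*Proof.* One step of (1.2) is $x\mapsto\Phi(x;\xi(x))$, where $\xi(x)=(E_a(p),E_s(2u^+-u))$ is $C\ell_0$-Lipschitz. By (2.3), this map is a contraction for small $\ell_0$. At its fixed point, $\xi(\tilde x)=(E_a(\tilde p),E_s(\tilde u))$. Hence

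$$
|\tilde x-x^*|\le(\rho+C\ell_0)|\tilde x-x^*|+C\big(\|E_s(u^*)\|+\|E_a(p^*)\|\big),
$$

which gives (2.5) for small $\ell_0$. ∎

Both proofs also apply without constraints, that is, with $P=I$.

## 3. Sharp error bounds for (1.2)

### 3.1. Problems with a moving active set

Fix $p_0\in Y\setminus\{0\}$ and put $z=-S^*p_0/\alpha$. For $\tau>0$, define

$$
u_\tau=P(\tau z),\qquad p_\tau=\tau p_0,\qquad y_\tau=Su_\tau-p_\tau .
$$

Then $(u_\tau,p_\tau)$ solves the optimality system for the target $y_d=y_\tau$.

Let $\omega(x)$ be the parameter at which the constraint becomes active at $x$. It equals $b/z(x)$, $a/z(x)$ or $\infty$, according as $z(x)$ is positive, negative or zero. Thus

$$
u_\tau=z\min\{\tau,\omega\}. \tag{3.1}
$$

We fix an interval $\mathcal I=[\tau_-,\tau_+]$ with $0<\tau_-<\tau_+$ and assume throughout this section:

**(A)** On an open interval $\mathcal I'\supset\mathcal I$, the measure $m(A)=\int_{\{\omega\in A\}}z^2\,dx$ has a density $\varrho$ bounded above and below by positive constants.

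By the coarea formula, (A) holds if $z$ is $C^1$, every value in the compact interval $\overline{\mathcal I'}$ is attained by $\omega$, and $\{\omega\in\overline{\mathcal I'}\}$ is a compact subset of $\mathcal O$ on which $\nabla z\ne0$.

**Example 1.** Let $S=(I-\Delta)^{-1}$ on $(0,1)$ with Dirichlet conditions, $b=-a=1/2$, and $p_0=\alpha(1+4\pi^2)\sin2\pi x$. Then $u_\tau=P(-\tau\sin2\pi x)$, and (A) holds with $\mathcal I=[1,5]$ and $\mathcal I'=(3/4,6)$.

These are the optimal controls of [17, Example 3]. That example adds a manufactured source $f$ for which $u_\tau+f$ is a multiple of $\sin\pi x$. Its network therefore sees no kink at the solution. We keep the controls and omit the source.

We treat three cases together:

- **(G)** $\mu_s$ is Gaussian, and $\gamma=3/2$.
- **(LC)** $\mu_s$ is log-concave, and $\gamma=2$.
- **(E)** The problem is Example 1, $\mu_s=\mu_a=\mu_\beta$ with $\beta\ge2$, and $\gamma=3/(4\beta-6)$.

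### 3.2. Probability of the optimal controls

We first construct functionals that each detect one position of the kink.

**Lemma 3.1.** *Fix $\eta>0$, and let $T\subset\mathcal I$ have measure at least $\eta$. For every $N$ there are $\tau_1,\dots,\tau_N\in T$ and orthonormal $\psi_1,\dots,\psi_N\in U$ such that*

$$
(u_{\tau_i},\psi_j)=0\quad(i\ne j),\qquad (u_{\tau_j},\psi_j)\ge cN^{-3/2}. \tag{3.2}
$$

*Moreover, every subspace $W$ of dimension at most $J$ satisfies*

$$
\sup_{\tau\in T}\operatorname{dist}(u_\tau,W)\ge cJ^{-3/2}. \tag{3.3}
$$

*The constants depend on $T$ only through $\eta$.*

*Proof.* Put $h=N^{-1}\min\{\eta/4,\operatorname{dist}(\mathcal I,\partial\mathcal I')\}$. Fewer than $N$ intervals of length $4h$ cannot cover $T$. We can therefore choose $N$ points of $T$ at mutual distance at least $2h$.

Fix $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$, and put $\chi_j(t)=\chi((t-\tau_j)/h)$. Define $\tilde\psi_j=-z\,\chi_j''(\omega)/\varrho(\omega)$ on $\{|\omega-\tau_j|<h\}$, and $\tilde\psi_j=0$ elsewhere. These sets are disjoint, so the functions are orthogonal. By (3.1), (A) and integration by parts,

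$$
\|\tilde\psi_j\|^2=\int\frac{(\chi_j'')^2}{\varrho}\,dt\le Ch^{-3},\qquad
(u_\tau,\tilde\psi_j)=-\int\min\{\tau,t\}\chi_j''(t)\,dt=\chi_j(\tau).
$$

Normalizing proves (3.2).

For (3.3), take $N=2J$ and let $Q$ be the orthogonal projection onto the span of the $\psi_j$. Since $\sum_j\operatorname{dist}(\psi_j,QW)^2=2J-\dim QW\ge J$, some $j$ has $\operatorname{dist}(\psi_j,QW)\ge2^{-1/2}$. Now use $Qu_{\tau_j}=(u_{\tau_j},\psi_j)\psi_j$. ∎

**Lemma 3.2.** *Fix $\eta>0$. In each of the three cases there is $c>0$ such that, for every $n\ge1$, the set*

$$
\{\tau\in\mathcal I:\ \mu_s(B(u_\tau,cn^{-\gamma}))\ge e^{-n}\}
$$

*has measure less than $\eta$.*

*Proof.* The set $T=\{\tau\in\mathcal I:\mu_s(B(u_\tau,\varepsilon))\ge e^{-n}\}$ is closed. It suffices to show that $|T|\ge\eta$ implies $\varepsilon\ge c'n^{-\gamma}$, and then to take $c<c'$.

In case (G), Lemma 2.1(b) and (3.3) give $8\varepsilon\ge cn^{-3/2}$.

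In case (E), we have $\lambda_J\asymp J^{-2\beta}$. The same two results give

$$
cJ^{-3/2}\le\varepsilon+C\sqrt n\,J^{-\beta}\qquad\text{for every }J.
$$

Take $J=\lceil C'n^{1/(2\beta-3)}\rceil$, with $C'$ so large that the last term is at most half the left-hand side. Then $\varepsilon\ge cn^{-3/(4\beta-6)}$.

In case (LC), the set $\mathcal K=\{v:\mu_s(B(v,\varepsilon))\ge e^{-n}\}$ is convex. Put $N=9n$ and apply Lemma 3.1 with $N+1$ points. For $A\subset\{1,\dots,N\}$, the point

$$
v_A=\frac1N\sum_{j\in A}u_{\tau_j}+\Big(1-\frac{|A|}N\Big)u_{\tau_{N+1}}
$$

belongs to $\mathcal K$. By Hoeffding's inequality, at most $2^Ne^{-N/8}$ subsets differ from a given one in fewer than $N/4$ elements. Greedy selection thus yields at least $e^{N/8}>e^n$ subsets that pairwise differ in at least $N/4$ elements.

By (3.2), the corresponding points $v_A$ are at mutual distance at least $cN^{-5/2}\sqrt{N/4}$. Their $\varepsilon$-balls each have probability at least $e^{-n}$, so two of them meet. Hence $\varepsilon\ge cn^{-2}$. ∎

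The next lemma shows that these radii have the right order.

**Lemma 3.3.** *In cases (G) and (LC), for every $n\ge1$ there is a law $\mu_s$ of the stated kind such that*

$$
\mu_s(B(u_\tau,Cn^{-\gamma}))\ge e^{-Cn}\qquad\text{for all }\tau\in\mathcal I. \tag{3.4}
$$

*In case (E), the law $\mu_\beta$ satisfies (3.4), also with $p_\tau$ in place of $u_\tau$.*

*Proof.* In case (E), let $v$ be $u_\tau$ or $p_\tau$. It vanishes at the endpoints, and its derivative has uniformly bounded variation. Its sine coefficients are therefore $O(j^{-2})$. The sum $h$ of its first $J$ modes satisfies $\|h\|_{\mu_\beta}^2\le CJ^{2\beta-3}$ and $\|v-h\|\le C(J+1)^{-3/2}$. Take $J=\lfloor cn^{1/(2\beta-3)}\rfloor$ and apply Lemma 2.1(c), noting that $\beta-1/2\ge\gamma$.

For the other cases, put $q=2$ in (G) and $q=1$ in (LC), so that $\gamma=1+1/q$. Let $2^J\le n<2^{J+1}$ and $\varepsilon=2^{-\gamma J}$. For the $k$-th dyadic subinterval $[t,t']$ of $\mathcal I$ at level $j\ge0$, put

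$$
f_{jk}=u_{(t+t')/2}-\tfrac12(u_t+u_{t'}).
$$

By (3.1), $f_{jk}$ vanishes outside $\{t<\omega<t'\}$, and $|f_{jk}|\le C2^{-j}|z|$. Thus the functions of one level are orthogonal, and $\|f_{jk}\|\le C2^{-3j/2}$.

The piecewise linear interpolant of $\tau\mapsto u_\tau$ on the grid of level $2J+1$ has the Faber–Schauder expansion

$$
\hat u_\tau=\Lambda_-u_{\tau_-}+\Lambda_+u_{\tau_+}+\sum_{j=0}^{2J}\sum_k\Lambda_{jk}f_{jk}.
$$

All coefficients lie in $[0,1]$, and at most one per level is nonzero. The same support argument gives $\|u_\tau-\hat u_\tau\|\le C2^{-3J}\le C\varepsilon$.

Let $\mu_s$ be the law of

$$
X=\zeta_-u_{\tau_-}+\zeta_+u_{\tau_+}+\sum_{j=0}^{2J}\kappa_j\sum_k\zeta_{jk}f_{jk},\qquad \kappa_j=2^{-J/q+|j-J|/4},
$$

where the $\zeta$'s are independent with density proportional to $e^{-|t|^q}$. This law is log-concave, and it is Gaussian for $q=2$.

Consider the event that $|\zeta_\pm|\le\varepsilon$ and $|\zeta_{jk}|\le4^{j-J}$ for all $j\le J$. Its probability is at least

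$$
\exp\Big(-CJ-C\sum_{j\le J}2^j(1+J-j)\Big)\ge e^{-Cn}.
$$

On this event, level $j\le J$ of $X$ has norm at most $C\kappa_j4^{j-J}2^{-j}=C\varepsilon2^{-3(J-j)/4}$. The sum of the remaining levels is independent of the event and has mean square at most $C\sum_{j>J}\kappa_j^22^{-2j}\le C\varepsilon^2$. Markov's inequality therefore gives $\mathbb P(\|X\|\le C\varepsilon)\ge e^{-Cn}$.

It remains to move this ball to $\hat u_\tau$. For a symmetric set $A$ of coefficient vectors,

$$
\mathbb P(\zeta\in A+h)\ge\exp\Big(-\sum_i|h_i|^q\Big)\,\mathbb P(\zeta\in A).
$$

This follows from the triangle inequality for $q=1$ and from (2.2) for $q=2$. The vector $h$ that represents $\hat u_\tau$ satisfies $\sum_i|h_i|^q\le2+\sum_j\kappa_j^{-q}\le C2^J$. This proves (3.4). ∎

### 3.3. The error of the computed control

**Theorem 3.4.** *Assume (A), and fix $\ell\in(0,1]$ and $\eta\in(0,|\mathcal I|)$. In each of the cases (G), (LC) and (E), the following hold for small $\delta$.*

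*(i) There are a $(\delta,\ell)$-accurate pair and a set $T\subset\mathcal I$ with $|T|<\eta$ such that, for every $\tau\in\mathcal I\setminus T$, every solution of (1.4) with $y_d=y_\tau$ satisfies*

$$
\|\tilde u-u_\tau\|\ge cL^{-\gamma}.
$$

*For this pair, $\mathcal N_a=S^*$, and $\mathcal N_s=S$ on an open set of $\mu_s$-probability at least $1-\delta^2$. In cases (G) and (LC), neither $c$ nor the threshold on $\delta$ depends on the laws.*

*(ii) Suppose that (1.3) holds and $\ell\le\ell_0$. In case (E), every $(\delta,\ell)$-accurate pair gives*

$$
\|\tilde u-u_\tau\|\le CL^{-\gamma}\qquad\text{for all }\tau\in\mathcal I.
$$

*In cases (G) and (LC), the same holds for suitable laws of the stated kind, depending on $\delta$ and on the family.*

*Proof.* (i) Apply Lemma 3.2 with $n=\lceil3L\rceil$. Call its exceptional set $T$ and its radius $2\varepsilon$, so that $\varepsilon\asymp L^{-\gamma}$. Put $\mathcal M=\{u_\tau:\tau\in\mathcal I\setminus T\}$ and

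$$
\mathcal N_s(v)=Sv+\ell\,\big(\varepsilon-\operatorname{dist}(v,\mathcal M)\big)_+\frac{p_0}{\|p_0\|},\qquad \mathcal N_a=S^*.
$$

The error $E_s$ is $\ell$-Lipschitz and bounded by $\varepsilon$. Since $\tau\mapsto u_\tau$ is Lipschitz, $\mathcal M$ contains an $\varepsilon$-net of at most $C/\varepsilon$ points. The balls of radius $2\varepsilon$ around these points cover $\{\operatorname{dist}(\cdot,\mathcal M)\le\varepsilon\}$. This closed set thus has probability at most $C\varepsilon^{-1}\delta^3\le\delta^2$, and the pair is $(\delta,\ell)$-accurate.

Let $\tau\in\mathcal I\setminus T$, let $(\tilde u,\tilde p)$ solve (1.4), and put $D=\|\tilde u-u_\tau\|$. We have $E_s(\tilde u)=\kappa p_0$, where

$$
\ell(\varepsilon-D)_+\le\kappa\|p_0\|\le\ell\varepsilon .
$$

Then $\tilde p=S(\tilde u-u_\tau)+(\tau+\kappa)p_0$, and so

$$
\tilde u=P\big((\tau+\kappa)z-\alpha^{-1}S^*S(\tilde u-u_\tau)\big).
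$$

It follows that $\|\tilde u-u_{\tau+\kappa}\|\le\alpha^{-1}\|S\|^2D$. On the other hand, (3.1) and (A) give, for small $\delta$,

$$
\|u_{\tau+\kappa}-u_\tau\|^2\ge\kappa^2\,m([\tau+\kappa,\infty))\ge c\kappa^2 .
$$

Therefore $c(\varepsilon-D)\le(1+\alpha^{-1}\|S\|^2)D$, which yields $D\ge c\varepsilon$.

(ii) Take the law of Lemma 3.3 with $n=\lfloor L/C\rfloor$, so that the probability in (3.4) is at least $\delta$. In cases (G) and (LC), let $\mu_a$ be the law of $\zeta p_0$ with $\zeta$ standard normal. Then $\mu_a(B(p_\tau,L^{-\gamma}))\ge cL^{-\gamma}\ge\delta$. In all three cases, (2.1) gives

$$
\|E_s(u_\tau)\|+\|E_a(p_\tau)\|\le CL^{-\gamma}+2\sqrt\delta .
$$

Theorem 2.3 completes the proof. ∎

**Remark 3.5.** On $N$ independent training or validation inputs, the pair in (i) coincides with the exact operators near every input with probability at least $1-N\delta^2$. Adding derivative errors or PDE residuals to the loss therefore does not help to detect it.

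**Remark 3.6.** Without constraints, $u_\tau=\tau z$. The laws of $\zeta z$ and $\zeta p_0$ then give probability at least $c\varepsilon$ to the relevant balls. Estimates (2.1) and (2.5) with $\varepsilon=\delta^{2/3}$ yield the error $O(\delta^{2/3})$. With constraints, the same bound holds if one trains on $u_\tau$ with $\tau$ uniform in $\mathcal I$. That law is not log-concave, and sampling from it means computing optimal controls.

## 4. Extension: Arbitrary algorithms

Let $U=Y=L^2((0,1)^d)$ with $d\le3$, and let $S_0=(I-\Delta)^{-1}$ with Dirichlet conditions. Its eigenfunctions $\phi_j$ are products of sines and are uniformly bounded. Its nonincreasing eigenvalues satisfy $\sigma_j\asymp j^{-2/d}$. The law $\mu_\beta$ has the same eigenfunctions, with $\lambda_j\asymp\sigma_j^\beta$.

For fixed $M\ge2$, consider the class of linear operators

$$
\mathcal S=\{S:\ \|Sv\|\le M\|S_0v\|\ \text{ and }\ \|S^*v\|\le M\|S_0v\|\ \text{ for all }v\}.
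$$

This condition expresses $H^2$-regularity of the state and adjoint equations.

Let $\mu_s=\mu_a=\mu$. An *algorithm* knows all data except $S$, evaluates the surrogates at no more than $1/\delta$ adaptively chosen inputs, and returns a control $\hat u$. Its error is the supremum of $\mathbb E\|\hat u-u^*\|$ over $S\in\mathcal S$, $\|y_d\|\le1$ and all $(\delta,\ell)$-accurate pairs. We denote the infimum of this error over deterministic algorithms by $\mathcal E_{\rm det}$, and over randomized algorithms by $\mathcal E_{\rm ran}$.

### 4.1. Two indistinguishable problems

For a unit vector $w\in V_J:=\operatorname{span}\{\phi_J,\dots,\phi_{2J}\}$, put

$$
S_1v=S_0v+\sigma_{2J}(v,w)w .
$$

**Lemma 4.1.** *Both $S_0$ and $S_1$ belong to $\mathcal S$. For large $J$, uniformly in $w$, their optimal controls for $y_d=w$ are at distance at least $\sigma_{2J}/(2\alpha)$.*

*Proof.* Both operators are self-adjoint, and $\sigma_{2J}|(v,w)|\le\|S_0v\|$. This proves the first claim.

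Both leave $V_J$ invariant and have norm at most $2\sigma_J$ on it. The unconstrained minimizers therefore lie in $V_J$ and satisfy

$$
u_i=(\alpha I+S_i^2)^{-1}S_iw=\alpha^{-1}S_iw+O(\sigma_J^3).
$$

Since $d\le3$, we have $\|u_i\|_\infty\le C\sqrt J\sigma_J\to0$, so they are feasible for large $J$. Finally, $u_1-u_0=\alpha^{-1}\sigma_{2J}w+O(\sigma_J^3)$. ∎

**Lemma 4.2.** *Let $X$ have a Gaussian law $\mu$, let $\delta\le1/9$, and put $n=\lceil6L\rceil$. Suppose that $\lambda_n>0$ and that $(X,w)$ is centered with variance $\varsigma^2\in(0,1]$. For every nonempty set $Z$ of at most $1/\delta$ inputs, there is a map $\mathcal N$ that equals $S_0$ on $Z$ and satisfies*

$$
\int\|\mathcal N-S_1\|^2d\mu\le\delta^2,\qquad
\operatorname{Lip}(\mathcal N-S_1)\le\sigma_{2J}\big(2+7\varsigma/\sqrt{\lambda_n}\big). \tag{4.1}
$$

*Proof.* Put $R=\varsigma\sqrt{2n}$ and $\varepsilon=e^{-3/2}\sqrt{n\lambda_n}$. Let $t(v)=(v,w)$, and let $t_R$ be its truncation to $[-R,R]$. Define

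$$
F(v)=t(v)-t_R(v)\min\{1,\operatorname{dist}(v,Z)/\varepsilon\},\qquad \mathcal N(v)=S_1v-\sigma_{2J}F(v)w .
$$

On $Z$ we have $F=t$, and hence $\mathcal N=S_0$. Moreover, $\operatorname{Lip}F\le2+R/\varepsilon\le2+7\varsigma/\sqrt{\lambda_n}$.

The function $F$ vanishes unless $|t|>R$ or $\operatorname{dist}(v,Z)<\varepsilon$. The Gaussian tail bound and Lemma 2.1(a) give $\mu(F\ne0)\le(2+1/\delta)e^{-n}\le3\delta^5$. Since $|F|\le|t|$,

$$
\int F^2d\mu\le(3\varsigma^4)^{1/2}(3\delta^5)^{1/2}\le\delta^2 .
$$

As $\sigma_{2J}\le1$, this proves (4.1). ∎

### 4.2. Primal-dual method with modified forward passes

Let $\mu=\mu_\beta$, and let $\Pi_J$ be the projection onto the first $J$ eigenfunctions. For an input $v$, put $h=\Pi_Jv$ and $\hat h=h/\|h\|_\mu$. In (1.2), we replace each forward pass $\mathcal N(v)$ by one of

$$
\mathcal N^{\rm det}(v)=\frac{\|h\|_\mu}{\sqrt n}\,\mathcal N(\sqrt n\,\hat h),\qquad
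\mathcal N^{\rm ran}(v)=\|h\|_\mu\big(\mathcal N(X+\hat h)-\mathcal N(X)\big). \tag{4.2}
$$

Both are set to zero if $h=0$. The sample $X\sim\mu$ is drawn afresh at each call. We take $n=\lfloor L/C\rfloor$, with $C$ from Lemma 2.1(c).

Put $\delta'=L^{-\beta/d}$ for the first rule and $\delta'=\delta$ for the second. Let $\kappa=(\delta')^{2/(\beta+2)}$, and let $J$ be the least index with $\sigma_J\le\kappa$. The seminorm

$$
[v]=\delta'\|\Pi_Jv\|_\mu+\|S_0(v-\Pi_Jv)\|
$$

then satisfies $[v]\le C(\delta'\sigma_J^{-\beta/2}+\sigma_J)\|v\|\le C\kappa\|v\|$.

**Lemma 4.3.** *Let $S\in\mathcal S$, let the pair be $(\delta,\ell)$-accurate, and suppose that (1.3) holds with $M\sigma_1$ in place of $\|S\|$. There is $\bar\rho<1$ such that, for small $\delta$, either modified iteration satisfies*

$$
\mathbb E|x^k-x^*|\le\bar\rho^{\,k}|x^0-x^*|+C\big([u^*]+[p^*]\big).
$$

*Proof.* We consider the state surrogate, since the adjoint is treated identically. By linearity of $S$, estimate (2.1) and Lemma 2.1(c) with $\nu=\beta/d$,

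$$
\|\mathcal N_s^{\rm det}(v)-Sh\|\le\frac{\|h\|_\mu}{\sqrt n}\big(C\ell n^{1/2-\beta/d}+\sqrt\delta\big)\le CL^{-\beta/d}\|h\|_\mu .
$$

By linearity and (2.2),

$$
\mathbb E\|\mathcal N_s^{\rm ran}(v)-Sh\|=\|h\|_\mu\,\mathbb E\|E_s(X+\hat h)-E_s(X)\|\le(1+\sqrt e)\,\delta\|h\|_\mu .
$$

Also $\|S(v-h)\|\le M\|S_0(v-h)\|$. Conditionally on the past, a call at $v$ thus has expected error at most $C[v]$.

Let $\xi^k=(\xi_a^k,\xi_s^k)$ be the errors of the two calls in step $k$. We have

$$
[p^k]\le[p^*]+C\kappa|x^k-x^*|,\qquad
[2u^{k+1}-u^k]\le[u^*]+C\kappa\big(|x^k-x^*|+\|\xi_a^k\|\big).
$$

Hence (2.3) gives

$$
\mathbb E|x^{k+1}-x^*|\le(\rho+C\kappa)\,\mathbb E|x^k-x^*|+C\big([u^*]+[p^*]\big).
$$

For small $\delta$, we may take $\bar\rho=(1+\rho)/2$. ∎

### 4.3. Optimal errors

**Theorem 4.4.** *In the setting of this section, fix $\ell>0$ and let $\delta$ be small.*

*(i) For every Gaussian law whose covariance has norm at most one, $\mathcal E_{\rm det}\ge cL^{-2/d}$, uniformly in the law.*

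*(ii) For $\mu=\mu_\beta$,*

$$
\mathcal E_{\rm det}\asymp L^{-\frac{2\beta}{d(\beta+2)}},\qquad \mathcal E_{\rm ran}\asymp\delta^{\frac2{\beta+2}} .
$$

*The method (1.2) with (4.2) attains these orders using $O(L)$ forward passes.*

*Proof.* We begin with the deterministic lower bounds. Run the algorithm with $y_d=w$ and $\mathcal N_s=\mathcal N_a=S_0$. Let $Z$ be its set of queries, or $\{0\}$ if there are none. Take $n$ and $\mathcal N$ from Lemma 4.2.

If the Lipschitz bound in (4.1) is at most $\ell$, then $(\mathcal N,\mathcal N)$ is $(\delta,\ell)$-accurate for $S_1$. It gives the same answers and hence the same output. By Lemma 4.1, this output has error at least $\sigma_{2J}/(4\alpha)$ for one of the two operators. It remains to choose $J$ and $w$.

For (i), take $J=n$. Since $\dim V_n=n+1$, there is a unit vector $w\in V_n$ orthogonal to $W_n$. Then $\varsigma^2\le\lambda_n\le1$, and the Lipschitz bound is at most $9\sigma_{2n}\le\ell$. If $\varsigma=0$, the choice $\mathcal N=S_0$ serves in place of Lemma 4.2. The error is at least $cn^{-2/d}$.

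For (ii), take $w=\phi_J$ and $J=\lceil C'n^{\beta/(\beta+2)}\rceil$. Then $\varsigma^2=\lambda_J\le1$, and the Lipschitz bound is at most

$$
2\sigma_{2J}+CJ^{-(\beta+2)/d}n^{\beta/d}.
$$

This is at most $\ell$ for large fixed $C'$ and small $\delta$. The error is at least $cJ^{-2/d}$, as claimed.

For randomized algorithms, take $w=\phi_J$ with the least $J$ such that $\sigma_{2J}^2\lambda_J\le\delta^2$. Then $\sigma_{2J}\asymp\delta^{2/(\beta+2)}$, and the pair $(S_0,S_0)$ is $(\delta,\ell)$-accurate for both $S_0$ and $S_1$. The output has the same distribution in the two problems. Lemma 4.1 and the triangle inequality give the lower bound.

For the upper bounds, start at $x^0=0$. Comparing $u^*$ with $u=0$ in (1.1) gives $\|p^*\|^2+\alpha\|u^*\|^2\le1$. By Lemma 4.3, the error is at most $C\kappa$ after $O(\log(1/\kappa))$ iterations. ∎

**Remark 4.5.** In Example 1 with $\beta=5/2$, the sine coefficients of $u_\tau$ and $p_\tau$ are $O(j^{-2})$, and $J\asymp(\delta')^{-2/9}$. Hence

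$$
[u_\tau]+[p_\tau]\le C(\delta'J+J^{-7/2})\le C(\delta')^{7/9}.
$$

With the same surrogates and the step sizes of Lemma 4.3, the randomized rule therefore improves the worst-case error from order $L^{-3/4}$ to $O(\delta^{7/9})$ in expectation. It doubles the number of forward passes per iteration.

## 5. Conclusions and perspectives

We determined how accurately the primal-dual method with operator learning solves (1.1) when only a training error and a Lipschitz bound are known. If the active set moves as in (A), no Gaussian or log-concave training law gives more than a logarithmic guarantee, and the best exponents are $3/2$ and $2$. In the black-box model of Section 4, every deterministic algorithm also faces a logarithmic barrier under normalized Gaussian training. For the laws $\mu_\beta$, random shifts of the inputs remove it.

Three questions remain. Our lower bounds range over all Lipschitz surrogates, so a restricted architecture together with an analysis of its training may do better. The corrections (4.2) rely on linearity of $S$, and we have not treated nonlinear state equations. Finally, our results are asymptotic and we report no experiments, so the benefit of (4.2) at practical training errors is still to be tested.
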